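# Which Resets Guarantee Indexability?

Claude

*Autonomous unpublished manuscript*

***Abstract*— A two-state reset process is Whittle indexable however it evolves between observations. We ask which other resets have this property and give two exact answers. For reset processes with any number of states and nonlinear rewards, the criterion is a Lipschitz condition in total variation, with sharp constant one, between the expected reward and the law of the observed state. When the passive evolution is an arbitrary observed Markov chain and the reset may fail, the criterion is convexity of the reset probabilities in the reward, together with two slope inequalities. In this second setting the two-state reset is the only sure reset that qualifies, and its Whittle index is an explicit decreasing function of a Gittins index of the passive chain.**

***Index Terms*— Reset processes, restless multi-armed bandit, indexability, Whittle index, Gittins index.**

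## I. Introduction

### A. Reset Processes

In a restless multi-armed bandit, $K$ of $N$ arms are activated at each time. Liu, Weber and Zhao [1] studied arms for which activation reveals a state $i\in\{0,1\}$, pays a reward if $i=1$, and restarts the process. The probability of state 1 after $t$ further slots is $p_{i1}(t)$. They proved that, under the average criterion, such an arm is indexable in the sense of Whittle [2] for *every* pair of sequences $p_{01}(\cdot),p_{11}(\cdot)$. Indexability is therefore guaranteed by the active action alone. We ask which active actions give such a guarantee.

Let the process have states $0,\dots,m-1$. A *prospect* is a pair $c=(r,a)$, where $r$ is the expected reward of an observation and the probability vector $a$ is the law of the observed state. Let $C$ be a compact set of prospects. A *reset process over $C$* consists of $m$ arbitrary sequences $c_i(t)\in C$, $t\ge1$.

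The arm is in state $(i,t)$ if $i$ was observed $t$ slots ago and there has been no observation since. The passive action pays nothing and leads to $(i,t+1)$. If $c_i(t)=(r,a)$, the active action pays $r$ and leads to $(j,1)$ with probability $a_j$. The model of [1] is $C=\{(p,(1-p,p)):0\le p\le1\}$. Other sets describe channels with several quality levels, plants with several components, and rewards that are nonlinear in the belief.

An increasing affine change of the active reward does not affect indexability. We thus assume that the smallest and largest rewards in $C$ are 0 and 1, and fix prospects $c^0=(0,a^0)$ and $c^1=(1,a^1)$ in $C$.

### B. Main Results

Write $\|e\|=\frac12\sum_j|e_j|$, and suppose that at least three different rewards occur in $C$. We show (Theorem 1) that all reset processes over $C$ are indexable, at all discount factors, if and only if

$$\big\|\,b-a-(q-p)(a^1-a^0)\,\big\|\le|q-p|\qquad\text{for all }(p,a),(q,b)\in C. \tag{1}$$

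In words, the law of the observed state must be a function of the expected reward, and its deviation from its chord must be 1-Lipschitz. In [1] the deviation is zero. For example, an increasing reward function of a belief in $[0,1]$ guarantees indexability exactly when each of its slopes is at least half its average slope.

We then let the passive evolution be any observed Markov chain, and let the reset fail with a probability that depends on the reward. Theorem 2 gives the exact criterion for this model. For sure resets, it replaces the right side of (1) by zero. Theorem 3 gives the Whittle index of all arms in this last class.

The sufficiency results hold for countable arms at every discount factor, and for finite arms under the average criterion. The counterexamples are finite, and fail both under the average criterion and at all discount factors near one.

### C. Related Work

The closest result is [1, Theorem 1]. Two-state Markov channels were shown to be indexable in [3], [4], and Ouyang et al. [5] extended this to convex rewards arising from rate adaptation. For Markov channels with more states, Liu [6] proved indexability for discount factors at most $1/2$ and introduced a relaxed notion for the general case. Three-state models are studied under stochastic order assumptions in [7].

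Akbarzadeh and Mahajan [8, Proposition 2] gave four explicit sufficient conditions for general arms, which may also earn passive rewards. As the discount factor tends to one, these leave two cases: the active transition law does not depend on the state, or it equals the passive law. Partial conservation laws [9] and the test in [10] certify a given arm using both of its transition matrices; see [11] for a survey. To our knowledge, neither direction of Theorem 1 or Theorem 2 was known beyond special cases such as those in [1], [8].

Our comparison of two subsidies is a single-crossing argument in the spirit of monotone comparative statics [12]. Theorem 3 uses the stopping-time index of Gittins [13].

## II. Indexability

### A. The Discounted Criterion

An arm has a countable state space, an active reward $r(x)\in[0,1]$, a passive kernel $P$ and an active kernel $Q$. A subsidy $\lambda$ for passivity is equivalent to a charge $\lambda$ for activation, and we use the latter form. For a discount factor $\beta\in(0,1)$, the value function is the unique bounded solution of

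$$V_\lambda=\beta PV_\lambda+\Delta_\lambda^+,\qquad \Delta_\lambda=r-\lambda+\beta(Q-P)V_\lambda. \tag{2}$$

Note that $0\le V_{\lambda'}\le V_\lambda$ for $\lambda<\lambda'$. The passive set $\{x:\Delta_\lambda(x)\le0\}$ is empty for very negative $\lambda$ and is the whole space for $\lambda\ge1$. The arm is *$\beta$-indexable* if this set is nondecreasing in $\lambda$. The Whittle index $W(x)$ is then the least $\lambda$ at which $x$ is passive. We write $\operatorname{sp}(f)=\sup f-\inf f$.

### B. The Average Criterion

For a finite arm and fixed $\lambda$, one stationary deterministic policy is optimal for all $\beta$ near one [14]. Its value is rational in $\beta$, so the passive set is eventually constant as $\beta\uparrow1$. The arm is *average-indexable* if this limiting set is nondecreasing in $\lambda$. A finite arm that is $\beta$-indexable for all $\beta$ is therefore average-indexable. We call a reset process *finite* if its sequences are eventually constant, in which case the large lags can be merged.

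Counterexamples will be verified through the equation

$$g+h=Ph+\delta^+,\qquad \delta=r-\lambda+(Q-P)h. \tag{3}$$

If (3) holds, the constant $g$ is the optimal average reward, which is nonincreasing in $\lambda$. A stationary deterministic policy is *conserving* for $h$ if it is active where $\delta>0$ and passive where $\delta<0$. The following fact is standard (see [15]), and we include a proof.

*Lemma 1:* Suppose that $(g,h)$ solves (3) on a finite arm and that every conserving policy has one recurrent class. Then $\Delta_\lambda\to\delta$ as $\beta\uparrow1$.

*Proof:* Let $\pi$ be optimal for all $\beta$ near one. Its value is $g/(1-\beta)+h^*+o(1)$ for some $h^*$ [14]. Taking limits in (2) shows that $(g,h^*)$ solves (3) and that $\pi$ is conserving for $h^*$.

Put $e=h^*-h$. Then $e\le P_\pi e$, where $P_\pi$ is the kernel of $\pi$, and $e\ge P_\sigma e$ for every $\sigma$ conserving for $h$. The set where $e$ is largest is closed under $\pi$, so it contains a recurrent class $Z$ of $\pi$. On $Z$ we have $e=P_\pi e$, so $\pi$ agrees there with some $\sigma$ conserving for $h$. The set where $e$ is smallest is closed under $\sigma$, so it contains the only recurrent class of $\sigma$, which is $Z$. Hence $e$ is constant, and the claim follows. ■

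## III. Reset Processes with Any Number of States

### A. An Example

The theorem of [1] fails for three states, even if the process is deterministic. Let states $0,1,2$ pay $0,2,3$ (left unnormalized here). At lags $1,2,3,\dots$, let the process be in states

$$2,1,1,\dots\ \text{ after }0;\qquad 1,2,2,\dots\ \text{ after }1;\qquad 0,2,2,\dots\ \text{ after }2.$$

Equation (3) has the following solutions.

| $\lambda$ | $g$ | $h(\cdot,1)$ | $h(\cdot,2)$ | $\delta(0,1)$ |
|---|---|---|---|---|
| $0$ | $2$ | $(-2,0,-4)$ | $(0,-3,-3)$ | $-1$ |
| $2$ | $1/2$ | $(1/2,0,0)$ | $(-1/2,1/2,1/2)$ | $3/2$ |

Lemma 1 applies to both. Thus $(0,1)$ leaves the passive set as $\lambda$ increases.

### B. The Exact Criterion

Under (1), $C$ is the graph of a function $a(p)$ on a compact set $E\subseteq[0,1]$ that contains 0 and 1. The next lemma is the only place where sufficiency uses the inequality itself.

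*Lemma 2:* Assume (1). Let $f(p)=sp+k+a(p)\cdot w$ on $E$, where $s\ne0$ and $w\in\mathbb R^m$. If $\operatorname{sp}(w)\le\beta\operatorname{sp}(f)$ for some $\beta<1$, then $f$ is strictly increasing when $s>0$ and strictly decreasing when $s<0$.

*Proof:* Put $\rho=\operatorname{sp}(w)$ and $\sigma=f(1)-f(0)$. We may assume $\rho>0$. For a vector $e$ with sum zero, $|e\cdot w|\le\|e\|\rho$. By (1), the function $f(p)-f(0)-\sigma p$ is therefore $\rho$-Lipschitz. It vanishes at 0 and 1, so for $p<q$,

$$|f(q)-f(p)|\le(q-p)|\sigma|+p\rho+(1-q)\rho\le\max\{|\sigma|,\rho\}.$$

Thus $\rho\le\beta\max\{|\sigma|,\rho\}$, which forces $\rho<|\sigma|$. Every chord of $f$ has slope within $\rho$ of $\sigma$, and so has the sign of $\sigma$. The same is true of $s$, since $|\sigma-s|=|(a^1-a^0)\cdot w|\le\rho$. ■

*Theorem 1:* Suppose that at least three different rewards occur in $C$. The following are equivalent.

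(i) Every reset process over $C$ is $\beta$-indexable for every $\beta\in(0,1)$.

(ii) Every finite reset process over $C$ is average-indexable.

(iii) Condition (1) holds.

*Proof:* Section II-B shows that (i) implies (ii). Steps 1 and 2 show that (iii) implies (i). Steps 3 to 5 show that (ii) implies (iii).

**1.** Assume (1), and let $r_i(t)$ be the reward of $c_i(t)$. Put $v_j=\beta V_\lambda(j,1)$. The value of activating at reward $p$ is

$$\psi(p)=p-\lambda+a(p)\cdot v.$$

Iterating (2) gives

$$\beta V_\lambda(i,t+1)=\sup_{k\ge1}\beta^k\psi(r_i(t+k))^+,\qquad t\ge0. \tag{4}$$

With $t=0$, this places each $v_j$ between $\beta(\min\psi)^+$ and $\beta(\max\psi)^+$. Hence $\operatorname{sp}(v)\le\beta\operatorname{sp}(\psi)$, and $\psi$ is strictly increasing by Lemma 2.

**2.** Let primes refer to a subsidy $\lambda'>\lambda$, so that $\psi'<\psi$. Let $(i,t)$ be passive at $\lambda$, and put $p=r_i(t)$. If $\psi'(p)\le0$, then $(i,t)$ is passive at $\lambda'$.

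Otherwise put $\kappa=\psi'(p)/\psi(p)\in(0,1)$. The supremum in (4) is at least $\psi(p)>0$ and is therefore attained. So $\beta^k\psi(q)\ge\psi(p)$ for some $k\ge1$, where $q=r_i(t+k)$. Step 1 gives $q>p$.

The function $f=\kappa\psi-\psi'$ has the form in Lemma 2, with $s=\kappa-1<0$ and $w=\kappa v-v'$. Since $f(p)=0$, we have $\min f\le0\le\max f$. It follows that $\kappa\psi^+-(\psi')^+$ takes values in $[\min f,\max f]$. By (4), each $w_j$ lies in $[\beta\min f,\beta\max f]$. Lemma 2 now gives $f(q)<f(p)=0$, and so

$$\beta^k\psi'(q)>\kappa\beta^k\psi(q)\ge\kappa\psi(p)=\psi'(p).$$

Thus $(i,t)$ is passive at $\lambda'$, which proves (i).

**3.** We next construct a family of finite processes. Choose a set $Y$ of process states, prospects $c^*,c',c''\in C$, and integers $n\ge1$ and $T\ge n+2$. Define

$$c_i(t)=\begin{cases}c^*,& i\in Y,\ t=1,\\ c^1,& i\notin Y,\ t=n+1,\\ c',& t=T,\\ c'',& t>T,\\ c^0,&\text{otherwise.}\end{cases}$$

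For $c=(r,a)$ and real $U$, put $\omega(c)=\sum_{j\in Y}a_j$ and $\psi_U(c)=r+U\omega(c)$. Define $g$ and $\lambda$ by

$$ng=U+\psi_U(c^1)-\psi_U(c^*),\qquad \lambda=\psi_U(c^*)-U-g. \tag{5}$$

Call $U$ *admissible* if $g>0$ and $\psi_U(c^*)-\psi_U(c^0)>U^+$. This does not depend on $n$ or $T$. For admissible $U$, set

$$h(i,t)=\max_{k\ge0}\{\psi_U(c_i(t+k))-\lambda-(k+1)g\}.$$

If $T$ is large, the unique maximizer for $h(i,1)$ is $k=0$ when $i\in Y$ and $k=n$ when $i\notin Y$. By (5), $h(i,1)$ equals $U$ on $Y$ and 0 elsewhere. Activating at a prospect $c$ is therefore worth $\psi_U(c)-\lambda$. Hence $(g,h)$ solves (3), with

$$\delta(i,T)=\psi_U(c')-\psi_U(c'')+g. \tag{6}$$

Since $g>0$, every conserving policy eventually activates. From then on it uses $c^*$ after a state in $Y$, and $c^1$ after any other state. It has one recurrent class unless $\omega(c^*)=1$ and $\omega(c^1)=0$. We shall always have $\omega(c^*)\le\omega(c^1)$, so Lemma 1 applies.

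It now suffices to find admissible $U_1,U_2$, with gains $g_1>g_2$, such that (6) is negative at $U_1$ and positive at $U_2$. Indeed, take $T$ large enough for both. Then $g_1>g_2$ implies $\lambda_1<\lambda_2$, and $(i,T)$ is passive at $\lambda_1$ but not at $\lambda_2$.

**4.** Suppose that (1) fails for $c''=(p,a)$ and $c'=(q,b)$ with $p<q$. The norm of a vector with sum zero is the largest sum of a subset of its coordinates. We can thus choose $Y$ so that

$$d:=\omega(c'')-\omega(c')>(q-p)(1-\chi)\ge0,\qquad \chi:=\omega(c^1)-\omega(c^0).$$

Take $c^*=c^1$. Then $g=U/n$, and $U$ is admissible exactly when $U>0$ and $(1-\chi)U<1$. The right side of (6) is $q-p-dU+U/n$.

The value $U_2=(q-p)/d$ is admissible and makes (6) positive. Choose an admissible $U_1>U_2$, and then $n$ so large that (6) is negative at $U_1$.

**5.** Suppose that (1) fails for two prospects $c',c''$ with equal rewards. Choose $Y$ with $\omega(c')\ne\omega(c'')$, and choose $c^*$ with reward $r^*\in(0,1)$. Replacing $Y$ by its complement if necessary, assume $\omega(c^*)\le\omega(c^1)$. Name the two prospects so that $d=\omega(c'')-\omega(c')>0$.

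Now $ng=1-r^*+(1+\omega(c^1)-\omega(c^*))U$ is strictly increasing in $U$, and all $U$ near zero are admissible. The right side of (6) is $g-dU$. Take $U_2=0$, a small $U_1>0$, and then $n$ large. ■

### C. Consequences

*Corollary 1:* In each of the following cases, the stated condition is necessary and sufficient for property (i) of Theorem 1.

(a) Each process state has a fixed reward, and the law of the observed state ranges over a compact convex set on which the expected reward is not constant. The condition is that this set is a line segment.

(b) There are two states, the probability $x$ of state 1 ranges over $[l,u]$, and the reward $R(x)$ is continuous, nondecreasing and not constant. The condition is

$$\frac{R(y)-R(x)}{y-x}\ge\frac{R(u)-R(l)}{1+u-l}\qquad\text{for all } l\le x<y\le u.$$

(c) There are two components, each good independently with a common probability $x$ ranging over $[l,u]$, where $l<u$. The number of good components is both the observed state and the reward. The condition is $u-l\le1/\sqrt2$.

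*Proof:* (a) On a segment the left side of (1) is zero. A convex set of higher dimension contains two laws with the same expected reward, and these violate (1).

(b) Put $t=(R(y)-R(x))/(R(u)-R(l))$. Then (1) reads $|y-x-t(u-l)|\le t$. Since $u-l\le1$, this is equivalent to $y-x\le(1+u-l)t$.

(c) The law is $((1-x)^2,\,2x(1-x),\,x^2)$. For $x<y$, the vector in (1) is $(y-x)(x+y-l-u)(1,-2,1)$, and $q-p=(y-x)/(u-l)$. So (1) holds for all pairs exactly when $2(u-l)^2\le1$. ■

Part (b) needs neither convexity nor Markov evolution. For instance, the concave reward $\log(1+x)$ on $[0,1]$ makes every two-state reset process indexable.

## IV. Observed Evolution and Unreliable Resets

So far a passive arm has moved deterministically. If side information arrives between activations, its motion is random. We now allow any passive kernel, and we also allow the reset to fail.

### A. Reset Rules

A *reset rule* is a list of continuous functions $a_0,\dots,a_{m-1}:[0,1]\to[0,1]$ with $\bar a:=\sum_ja_j\le1$. An arm *follows the rule* if, for some distributions $\mu_j$ on its states,

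$$Q(x,\cdot)=\sum_ja_j(r(x))\,\mu_j+\big(1-\bar a(r(x))\big)P(x,\cdot). \tag{7}$$

The state space, $P$, $r$ and the $\mu_j$ are arbitrary. With probability $1-\bar a(r(x))$, an activation collects its reward and leaves the evolution undisturbed. Consider the following conditions.

**C1:** Every $a_j$ is convex.

**C2:** For $p<q$, we have $p\,\bar a(q)\le q\,\bar a(p)$ and $(1-q)\bar a(p)\le(1-p)\bar a(q)$.

To interpret C2, regard $p$ as a success probability and activate repeatedly at that level. The mean number of successes up to a reset, $p/\bar a(p)$, must be nondecreasing in $p$. The mean number of failures, $(1-p)/\bar a(p)$, must be nonincreasing.

### B. The Exact Criterion

Assume C1 and C2, and fix $p\in[0,1]$. There are affine functions $\hat a_j$ such that, on $[0,1]$,

$$\hat a_j\le a_j,\qquad \hat a_j(p)=a_j(p),\qquad \sum_j\hat a_j\ge0. \tag{8}$$

To see this for $p<1$, take the tangents given by the right derivatives. Letting $q\downarrow p$ in C2 gives $(1-p)\bar a'(p)\ge-\bar a(p)$. So these derivatives are all finite, even at $p=0$, and the sum of the tangents is nonnegative at 1. Likewise $p\,\bar a'(p)\le\bar a(p)$, so the sum is nonnegative at 0. For $p=1$, argue symmetrically with left derivatives.

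For a bounded function $f$ on the states and an affine function $\ell$ on $[0,1]$, define

$$\begin{aligned}
\underline\Phi(q)&=\ell(q)-\beta\sum_ja_j(q)(\sup f-\mu_jf),\\
\overline\Phi(q)&=\ell(q)+\beta\sum_ja_j(q)(\mu_jf-\inf f),\\
L(q)&=\ell(q)-\beta\sum_j\hat a_j(q)(\sup f-\mu_jf).
\end{aligned}$$

*Lemma 3:* We have $\underline\Phi\le L\le\overline\Phi$ and $L(p)=\underline\Phi(p)$. If $\ell$ is not constant and

$$\max\underline\Phi\ge(1-\beta)\sup f,\qquad \min\overline\Phi\le(1-\beta)\inf f, \tag{9}$$

then the slope of $L$ is nonzero and has the same sign as that of $\ell$.

*Proof:* The first assertions follow from (8) and the identity

$$L=\ell+\beta\sum_j\hat a_j(\mu_jf-\inf f)-\beta\operatorname{sp}(f)\sum_j\hat a_j.$$

Also $\underline\Phi\le\ell\le\overline\Phi$. If $f$ is constant, then $L=\ell$. Otherwise (9) gives points $q_1,q_2$ with $\underline\Phi(q_1)>\overline\Phi(q_2)$. Both $L$ and $\ell$ are then strictly larger at $q_1$ than at $q_2$. ■

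*Theorem 2:* For a reset rule, the following are equivalent.

(i) Every arm that follows it is $\beta$-indexable for every $\beta\in(0,1)$.

(ii) Every finite arm that follows it is average-indexable.

(iii) C1 and C2 hold.

If they fail, there is a counterexample with four states.

*Proof:* Again (i) implies (ii). Steps 1 and 2 show that (iii) implies (i), by finding a positive weighting under which the advantages at two subsidies can be compared. Steps 3 and 4 show that (ii) implies (iii).

**1.** Let $V,\Delta$ and $V',\Delta'$ correspond to $\lambda<\lambda'$. Fix a state $x$ with $\Delta(x)\le0$, and use (8) at $p=r(x)$. For $\theta\in[0,1]$, take

$$f=\theta V-(1-\theta)V',\qquad \ell(q)=\theta(q-\lambda)-(1-\theta)(q-\lambda').$$

By (2) and (7),

$$\theta\Delta-(1-\theta)\Delta'=\ell(r)+\beta\sum_ja_j(r)(\mu_jf-Pf)\ge\underline\Phi(r). \tag{10}$$

For real $A$ and $B$, the number $A^+-B^+$ lies between 0 and $A-B$. By (2), $f$ therefore lies pointwise between $\beta Pf$ and $\ell(r)+\beta Qf$. By (7),

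$$\beta\inf f+\overline\Phi(r)\le\ell(r)+\beta Qf\le\beta\sup f+\underline\Phi(r). \tag{11}$$

Hence $\sup f\le\beta\sup f+(\max\underline\Phi)^+$, and the first inequality in (9) holds whenever $\sup f>0$. Symmetrically, the second holds whenever $\inf f<0$. By (11) the second also holds at $\theta=1$, because then $f=V\ge\ell(r)+\beta Qf$.

**2.** If $V'=\kappa V$ for a constant $\kappa\ge0$, then (2) gives $(\Delta')^+=\kappa\Delta^+$, and so $\Delta'(x)\le0$.

Otherwise, since $0\le V'\le V$, there is $\theta_0\in(0,1/2)$ at which $f$ takes both signs. As $f$ is nondecreasing in $\theta$, we have $\sup f>0$ for all $\theta\in[\theta_0,1]$. The slope of $\ell$ is $2\theta-1$. By Step 1 and Lemma 3, the slope of $L$ is negative at $\theta_0$ and positive at 1.

This slope is continuous in $\theta$, so $L$ is constant for some $\theta\in(\theta_0,1)$. For that $\theta$,

$$\underline\Phi(p)=L(p)\ge\max\underline\Phi\ge(1-\beta)\sup f>0.$$

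Now (10) gives $(1-\theta)\Delta'(x)<\theta\Delta(x)\le0$. This proves (i).

**3.** Assume (ii). We first prove C2. Let $0<p<q<1$ with $\bar a(p),\bar a(q)>0$, and put

$$\varphi_{pq}(\lambda)=\frac{q-\lambda}{\bar a(q)}-\frac{p-\lambda}{\bar a(p)}.$$

This function is affine and is positive at $\lambda=p$. Condition C2 for this pair says that it is nonnegative at 0 and 1. Suppose not. It then takes both signs in $(0,1)$.

Take states $B,H,I,J$ with $r(B)=0$, $r(H)=1$ and $\{r(I),r(J)\}=\{p,q\}$. Every reset lands at $B$. Under $P$, state $B$ moves to $H$ with probability $\varepsilon>0$ and otherwise stays, $H$ moves to $B$, and both $I$ and $J$ move to $I$. For $\lambda\in(0,1)$, put

$$h(B)=0,\qquad h(H)=\frac{1-\lambda}{1+\varepsilon},\qquad g=\varepsilon h(H),\qquad h(I)=\frac{r(I)-\lambda-g}{\bar a(r(I))}.$$

No state leads to $J$, so we may define $h(J)$ by (3). We have $\delta(B)<0$, $\delta(H)=1-\lambda$ and $\delta(I)=g>0$, and (3) holds. Under a conserving policy all states lead to $B$, so Lemma 1 applies. As $\varepsilon\to0$,

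$$\frac{\delta(J)}{\bar a(r(J))}\longrightarrow\frac{r(J)-\lambda}{\bar a(r(J))}-\frac{r(I)-\lambda}{\bar a(r(I))}=\pm\varphi_{pq}(\lambda).$$

Assign $p,q$ to $I,J$ so that this limit increases with $\lambda$. For small $\varepsilon$, state $J$ is then passive at one subsidy and strictly active at a larger one. This contradicts (ii).

It follows that $\bar a(q)\ge\bar a(p)\min\{q/p,(1-q)/(1-p)\}$ for any two points $p,q$ of the set $\{\bar a>0\}\cap(0,1)$. This set is therefore closed in $(0,1)$ as well as open. If it is empty, all $a_j$ vanish and (iii) holds. Otherwise $\bar a>0$ on $(0,1)$, and C2 extends to $[0,1]$ by continuity. In this case we also have $\varphi_{pq}>0$ on $(0,1)$.

**4.** Suppose that some $a_j$ is not convex. By continuity there are $0<p_1<p_2<p_3<1$, with $p_2=wp_1+(1-w)p_3$, such that

$$2\varepsilon:=b_2-wb_1-(1-w)b_3>0,\qquad b_k:=a_j(p_k).$$

The inequality $\varphi_{p_1p_2}(p_3)>0$ says that $w\bar a(p_1)<\bar a(p_2)$. Hence

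$$\xi=(w+\eta)\,\bar a(p_1)/\bar a(p_2)$$

is a probability for all small $\eta>0$.

Take states $B,H,I,J$ with $r(B)=r(I)=p_1$, $r(J)=p_2$ and $r(H)=p_3$. Reset $j$ lands at $B$, and all other resets land at $H$. Under $P$, states $H$ and $I$ stay where they are, and $B$ moves to $H$ with probability $\varepsilon$ and otherwise stays. State $J$ moves to $I$ with probability $\xi$ and otherwise to $H$.

For $U>0$, put $\lambda=p_3-(b_3+\varepsilon)U$ and $g=\varepsilon U$, and let

$$h(H)=0,\qquad h(B)=-U,\qquad h(I)=\frac{p_1-p_3+(b_3-b_1)U}{\bar a(p_1)}.$$

Define $h(J)$ by (3). Substitution gives $\delta(H)=\delta(I)=g$, $\delta(B)=p_1-p_3+O(U)$, and

$$\delta(J)=\eta(p_3-p_1)-\big(\varepsilon+\eta(b_3-b_1)\big)U.$$

Fix $U_1>0$ so that $\delta(B)<0$ for all $U\in(0,U_1]$. This choice does not depend on $\eta$. For these $U$, equation (3) holds and all states lead to $H$ under a conserving policy.

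Choose $\eta$ so small that $\delta(J)<0$ at $U_1$. Then choose $U_2\in(0,U_1)$ so small that $\delta(J)>0$ at $U_2$. Since $U_2$ corresponds to the larger subsidy, Lemma 1 contradicts (ii). ■

*Remarks on Theorem 2*

1. Every affine rule satisfies C1 and C2. An example is $a_0(p)=d_0(1-p)$, $a_1(p)=d_1p$, in which the reset after outcome $i$ takes effect only with probability $d_i$.
2. Nonlinear rules have sharp thresholds. A single reset with probability $\alpha+(1-\alpha)p^2$, where $\alpha\in[0,1]$, guarantees indexability exactly when $\alpha\ge1/2$.

### C. Sure Resets

*Corollary 2:* Let $C$ be as in Theorem 1. Consider all arms in which each state $x$ carries a prospect $(r(x),a(x))\in C$ and $Q(x,\cdot)=\sum_ja_j(x)\mu_j$, with $P$ and the $\mu_j$ arbitrary. These arms are all $\beta$-indexable for every $\beta$ if and only if the left side of (1) is always zero. In that case each of them satisfies

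$$Q(x,\cdot)=(1-r(x))\,\nu_0+r(x)\,\nu_1 \tag{12}$$

for two distributions $\nu_0,\nu_1$.

*Proof:* If the left side of (1) vanishes, the arms follow the affine rule $(1-p)a^0+pa^1$. Theorem 2 applies, and (12) holds with $\nu_i=\sum_ja^i_j\mu_j$.

Conversely, these arms include the reset processes over $C$. By Theorem 1, $C$ is the graph of a function $a(p)$. When $\bar a=1$, Step 4 above applies to any three rewards $p_1<p_2<p_3$ that occur in $C$, since $\xi=w+\eta<1$ for small $\eta$. So each $a_j$ is convex on the set of these rewards. The sum of the $a_j$ is constant, so each is affine. ■

The room allowed by the right side of (1) thus comes entirely from the absence of information between observations.

## V. Whittle Index

We now compute the index of every arm satisfying (12). Let $X_t$ be the Markov chain with kernel $P$, and let $\tau$ range over its stopping times, with zero payoff when $\tau=\infty$. Define

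$$F_z(x)=\sup_{\tau\ge0}\mathbb E_x\big[\beta^\tau(r(X_\tau)+z)\big],\qquad
\gamma(x)=\sup_{\tau\ge1}\frac{\mathbb E_x[\beta^\tau r(X_\tau)]-r(x)}{1-\mathbb E_x[\beta^\tau]}.$$

By telescoping, $(1-\beta)\gamma$ is the Gittins index of the passive chain with one-step reward $\beta Pr-r$.

*Theorem 3:* Under (12), the function

$$\Lambda(z)=\frac{\beta\nu_0F_z-z}{1+\beta(\nu_0-\nu_1)F_z}$$

is a strictly decreasing bijection of $\mathbb R$, and $W(x)=\Lambda(\gamma(x))$ for every state $x$.

*Proof:* Since $z^+\le F_z\le(1+z)^+$, the denominator lies in $[1-\beta,1+\beta]$. Let $s$ be its reciprocal, and put $\lambda=\Lambda(z)$ and $V=sF_z$. Then

$$s=1+\beta(\nu_1-\nu_0)V,\qquad sz=\beta\nu_0V-\lambda. \tag{13}$$

Hence $r-\lambda+\beta QV=s(r+z)$. Since $F_z=\max\{r+z,\beta PF_z\}$, the function $V$ solves (2), and so $V=V_\lambda$.

By (13), $\lambda$ determines $z$, so $\Lambda$ is injective. It is continuous, equals $-z$ for $z\le-1$, and tends to $-\infty$ as $z\to\infty$. It is therefore a strictly decreasing bijection.

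Finally, $x$ is passive at $\Lambda(z)$ exactly when $\beta PF_z(x)\ge r(x)+z$, that is, when

$$\sup_{\tau\ge1}\Big\{\mathbb E_x[\beta^\tau r(X_\tau)]-r(x)-z\big(1-\mathbb E_x[\beta^\tau]\big)\Big\}\ge0.$$

The factor $1-\mathbb E_x[\beta^\tau]$ lies in $[1-\beta,1]$, so this is equivalent to $z\le\gamma(x)$. ■

*Remarks on Theorem 3*

1. For stochastically identical arms, the Whittle index policy activates the $K$ arms with the smallest $\gamma$. These are the arms that have least to gain from waiting. The policy does not depend on $\nu_0$ or $\nu_1$.
2. For the processes of [1], with no monotonicity assumed,
$$\gamma(i,t)=\sup_{k\ge1}\frac{\beta^kp_{i1}(t+k)-p_{i1}(t)}{1-\beta^k},\qquad \beta\nu_iF_z=\sup_{k\ge1}\beta^k\big(p_{i1}(k)+z\big)^+.$$
This gives the discounted index of every state. The formulas in [1] are for the average criterion, assume monotonicity and concavity, and cover the states $(0,t)$ and $(1,1)$.

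## VI. Conclusion

We determined, in two models, when the active action alone guarantees indexability. If nothing is learned between observations, the answer is the Lipschitz condition (1), which admits nonlinear rewards and any number of states. If the passive evolution is observed, the answer is C1 and C2, and every sure reset that qualifies reduces to the two-state reset of Liu, Weber and Zhao. Both criteria concern all discount factors at once. We have not determined the exact criteria for a single fixed discount factor.

## References

[1] K. Liu, R. Weber, and Q. Zhao, "Indexability and Whittle Index for Restless Bandit Problems Involving Reset Processes," in *Proc. IEEE Conf. on Decision and Control*, 2011.

[2] P. Whittle, "Restless Bandits: Activity Allocation in a Changing World," *J. Appl. Probab.*, vol. 25A, pp. 287-298, 1988.

[3] K. Liu and Q. Zhao, "Indexability of Restless Bandit Problems and Optimality of Whittle Index for Dynamic Multichannel Access," *IEEE Trans. Inf. Theory*, vol. 56, no. 11, pp. 5547-5567, 2010.

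[4] J. Le Ny, M. Dahleh, and E. Feron, "Multi-UAV Dynamic Routing with Partial Observations Using Restless Bandit Allocation Indices," in *Proc. American Control Conf.*, 2008.

[5] W. Ouyang, S. Murugesan, A. Eryilmaz, and N. B. Shroff, "Exploiting Channel Memory for Joint Estimation and Scheduling in Downlink Networks," arXiv:1009.3959.

[6] K. Liu, "Relaxed Indexability and Index Policy for Partially Observable Restless Bandits," arXiv:2107.11939.

[7] R. Meshram, A. Krishna, and K. R. Kaza, "Whittle Index Policy for Three State Collapsing Bandits," arXiv:2610.36733.

[8] N. Akbarzadeh and A. Mahajan, "Conditions for Indexability of Restless Bandits and an $O(K^3)$ Algorithm to Compute Whittle Index," arXiv:2008.06111.

[9] J. Niño-Mora, "Restless Bandits, Partial Conservation Laws and Indexability," *Adv. Appl. Probab.*, vol. 33, pp. 76-98, 2001.

[10] N. Gast, B. Gaujal, and K. Khun, "Testing Indexability and Computing Whittle and Gittins Index in Subcubic Time," *Math. Methods Oper. Res.*, vol. 97, 2023.

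[11] J. Niño-Mora, "Markovian Restless Bandits and Index Policies: A Review," arXiv:2601.13045.

[12] P. Milgrom and C. Shannon, "Monotone Comparative Statics," *Econometrica*, vol. 62, pp. 157-180, 1994.

[13] J. C. Gittins, "Bandit Processes and Dynamic Allocation Indices," *J. Roy. Statist. Soc. B*, vol. 41, pp. 148-177, 1979.

[14] D. Blackwell, "Discrete Dynamic Programming," *Ann. Math. Statist.*, vol. 33, pp. 719-726, 1962.

[15] P. J. Schweitzer and A. Federgruen, "The Functional Equations of Undiscounted Markov Renewal Programming," *Math. Oper. Res.*, vol. 3, pp. 308-321, 1978.
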